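\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathsf{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\RSD}{\mathsf{RSD}}

\title{On the Limits of XOR Hashing Beyond DNF-Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based model counters split the solutions of a formula into cells by random XOR constraints and then inspect one cell. For DNF formulas this takes polynomial time, and Meel, Shrotri and Vardi lowered the cost in part by designing a new 2-universal family. We ask whether a well-designed family could make cells tractable for slightly richer formulas, and give two conditional negative answers.

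First, take a single cube with weights $1/2$ and $3/4$ in its standard Boolean encoding, or a single box in $\{0,1,2,3\}^{n/2}$. Assume the non-uniform Exponential Time Hypothesis. For almost every member of \emph{every} 2-universal XOR family with $\lfloor n^{1/4}\rfloor$ constraints, deciding whether a worst-case box meets a cell requires circuits of size $n^{\Omega(\log n)}$. The proof shows, unconditionally, that fixing and eliminating variables turns such a hash function into any prescribed linear code of polylogarithmic length and dimension up to $c\log^2 n$.

Second, take the disjoint copies of a DNF formula that Stockmeyer's amplification produces. For every efficiently samplable 2-universal XOR family, testing even a random cell is at least as hard as regular syndrome decoding of random codes. We also give a family that is not 2-universal with which the same amplification is a fully polynomial randomized approximation scheme.
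\end{abstract}

\section{Introduction}

Model counting asks for the number of solutions of a Boolean formula. A hashing-based counter~\cite{Sto83,CMV13,CMV16} adds random XOR constraints until few solutions survive, and reads an estimate from the number of constraints used. Its accuracy depends only on the 2-universality of the hash family. Its running time depends on the \emph{cell oracle}, the procedure that looks for the surviving solutions.

For formulas in DNF, the cell oracle substitutes each cube into the constraints and solves the remaining linear system. This gives a fully polynomial randomized approximation scheme (FPRAS)~\cite{CMV16}. Meel, Shrotri and Vardi~\cite{MSV17} observed that the designer is free to choose the family. They combined a new Row-Echelon family with symbolic hashing and stochastic cell counting, and came within polylogarithmic factors of the Monte Carlo algorithm of Karp, Luby and Madras~\cite{KLM89}.

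Two close relatives of DNF lack such an oracle. The first is weighted DNF. The standard encoding~\cite{CFMV15} replaces a literal of probability $3/4$ by a clause $x\lor x'$, so that even one cube ceases to be a linear system. Multidimensional ranges pose the same difficulty~\cite{PVBM21}. The second is the conjunction of disjoint copies of a DNF formula, which Stockmeyer's method uses to sharpen a constant-factor estimate. Meel et al.\ remark that counters of this kind do not give an FPRAS. In both cases approximate counting is easy by other means, so the obstacle lies in the hashing. Structured codes can be decoded in situations where random codes apparently cannot, which suggests a question: \emph{Is there a 2-universal XOR family, however structured, whose cells are tractable for these formulas?}

We show that there is none, under the assumptions and in the senses stated below.
\begin{enumerate}
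\item[(i)] Assume the non-uniform Exponential Time Hypothesis (ETH). For almost every member of any 2-universal XOR family with $n$ variables and $\lfloor n^{1/4}\rfloor$ constraints, a cell oracle that is correct on every weighted cube needs circuits of size $n^{\Omega(\log n)}$. The clause $x\lor x'$ may be replaced by any fixed satisfiable constraint that is not affine, while affine constraints are easy (Theorem~\ref{thm:box}).
\item[(ii)] For any efficiently samplable 2-universal XOR family, an oracle for disjoint copies of a DNF formula solves regular syndrome decoding for random codes. It suffices that the oracle be correct with probability $0.99$ over a hash function drawn after the formula (Theorem~\ref{thm:copies}).
\item[(iii)] Universality cannot be dropped from (ii). With a block-triangular family, Stockmeyer's method is an FPRAS for DNF-counting (Theorem~\ref{thm:stair}).
\end{enumerate}
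The main technical step is an unconditional embedding theorem (Theorem~\ref{thm:embed}). Any matrix whose columns have polynomially small bias, and whose height is a suitable power of its length $n$, contains all short linear codes of dimension up to $c\log^2 n$. Dimension $O(\log n)$ would yield no lower bound, because such a code can be searched exhaustively. The theorem also gives a conditional lower bound for soft-decision decoding of BCH codes (Corollary~\ref{cor:bch}).

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:body} develops the constructions, Section~\ref{sec:ana} states what they imply, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Formulas, Boxes and Copies}
Assignments are vectors over $\F$, and logarithms are to base 2. The set of solutions of $\phi$ is $R_\phi$. A \emph{cube} is a conjunction of literals, and a DNF formula is a disjunction of cubes. We write $\phi^k$ for the conjunction of $k$ copies of $\phi$ on consecutive disjoint blocks of variables, so that $|R_{\phi^k}|=|R_\phi|^k$. An FPRAS estimates $|R_\phi|$ within a factor $1+\varepsilon$ with probability $1-\delta$, in time polynomial in $|\phi|$, $1/\varepsilon$ and $\log(1/\delta)$.

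Let $\phi$ be a fixed formula on $a$ variables, and split $n$ variables into consecutive groups of size $a$. A \emph{$\phi$-box} is a formula that does one of four things to each group: it imposes $\phi$, imposes nothing, fixes all variables, or fixes all variables but the last. It is described by listing these choices and the fixed values.

For $\phi=x\lor x'$, each group is confined to an interval of $\{0,1,2,3\}$ written in binary. A $\phi$-box is then a box in $\{0,1,2,3\}^{n/2}$. It is also the encoding~\cite{CFMV15} of a single cube whose variables have probabilities $1/2$ and $3/4$.

\subsection*{Hash Functions}
An \emph{XOR family} gives, for each $n$ and $p$, a distribution on maps $h(x)=Ax+b$ with $A\in\F^{p\times n}$. We absorb $b$ into the name of the cell. Thus a \emph{cell} is a set $\{x:Ax=y\}$, and a \emph{random cell} has $A$ drawn from the family and $y$ uniform and independent. The family is \emph{2-universal} if
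\[
\Pr[Az=0]\le 2^{-p}\qquad\text{for every }z\ne0 .
\]
Uniform matrices, Toeplitz matrices and the Row-Echelon matrices $[I\mid D]$ of~\cite{MSV17} are examples. A family is \emph{samplable} if a member and its matrix can be drawn in time $\poly(n,p)$.

\subsection*{Small Bias}
For a list $E$ of vectors in $\F^p$, let $\bias(\lambda)$ be the average of $(-1)^{\lambda\cdot e}$ over $e\in E$. The list is \emph{$\gamma$-biased}~\cite{NN93} if $|\bias(\lambda)|\le\gamma$ for all $\lambda\neq0$. When $\gamma<1$, such a list spans $\F^p$.

Let $U$ be a subspace of codimension $d$, and let $e_1,\dots,e_L$ be independent uniform members of a $\gamma$-biased list. Their sum lies in $w+U$ with probability $2^{-d}\sum_{\lambda\in U^\perp}(-1)^{\lambda\cdot w}\bias(\lambda)^L$. Hence, for every $w$,
\begin{equation}\label{eq:mix}
\bigl|\Pr[e_1+\dots+e_L\in w+U]-2^{-d}\bigr|\le\gamma^L .
\end{equation}

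\subsection*{Hardness Assumptions}
By \emph{non-uniform ETH} we mean that, for some $c>0$ and all large $\nu$, 3-SAT on $\nu$ variables needs circuits of size $2^{c\nu}$. Let $\col(\nu)$ be the least size of a circuit that decides 3-colourability of graphs with $\nu$ vertices and at most $\nu$ edges. By the Sparsification Lemma and the standard linear-size reductions~\cite{IPZ01}, with padding by isolated vertices, non-uniform ETH implies $\col(\nu)=2^{\Omega(\nu)}$. It implies the same bound for Max-Cut on $\nu$ vertices.

An instance of \emph{regular syndrome decoding} $\RSD(k,q,p)$ consists of $k$ lists, each of $q$ independent uniform vectors of $\F^p$, and a target $y$. In the \emph{null} case, $y$ is uniform. In the \emph{planted} case, $y$ is the sum of one uniformly chosen member of each list. The \emph{advantage} of an algorithm is the difference between its acceptance probabilities in the two cases. The problem is a standard source of hardness in code-based cryptography~\cite{AFS05}, and for constant $k$ it is the planted form of $k$-XOR~\cite{DKK21}.

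\section{Related Work}\label{sec:rel}

XOR constraints chosen by an adversary have long been known to make simple formulas hard~\cite{Sch78,BMT78}. Ermon et al.~\cite{EGSS13b} brought the connection with decoding into hashing-based inference, and Dudek, Meel and Vardi~\cite{DMV17} studied the difficulty of random CNF-XOR formulas. These results concern worst-case or independently random matrices. They leave room for a structured family that avoids the hard ones. We know of no earlier hardness result for the cell oracle that covers all 2-universal XOR families. Another line of work relaxes 2-universality to obtain short constraints~\cite{MA20}, and our lower bounds do not address those families.

Pavan et al.~\cite{PVBM21} apply hashing to multidimensional ranges by expanding a range into a DNF formula, whose size is exponential in the dimension. Sampling avoids this cost~\cite{MVC21}. Theorem~\ref{thm:box} shows that, under non-uniform ETH, no change of 2-universal XOR family gives the hashing approach a worst-case polynomial oracle.

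From Bruck and Naor~\cite{BN90} we take the idea of one fixed code with a coordinate for each pair of vertices, so that preprocessing the code cannot help. They choose their code, whereas we must find it inside a matrix chosen by someone else. In coding terms we find it as a \emph{minor}, by shortening and puncturing. Nelson and van Zwam~\cite{NZ15} used matroid structure theory to show that every asymptotically good sequence of binary linear codes contains every fixed binary code as a minor. Theorem~\ref{thm:embed} has a different hypothesis and gives an explicit size bound. That every vector is a short sum of members of a small-bias list is the usual spectral bound on diameter~\cite{Chu89}. Spanning several given vectors by few columns is the subject of generalized covering radii~\cite{EFS21}. We need in addition that the chosen columns span no unwanted vector.

\subsection{Two Uses of the Cell Oracle}
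With $p$ constraints, a random cell contains $\mu=|R_\phi|/2^p$ solutions on average. Meel et al.~\cite{MSV17} distinguish two ways to exploit this. The first~\cite{CMV13,CMV16} finds $p$ with $\mu=\Theta(1/\varepsilon^2)$ and lists the cell. The second~\cite{Sto83,EGSS13a} only locates the value of $p$ at which cells become empty, which gives the count within a constant factor. It does so for $\phi^k$ with $k=\Theta(1/\varepsilon)$ and takes a $k$th root.

In either case the oracle can at least decide whether a cell contains a solution, and the queries that matter have $\mu$ neither very large nor very small. We therefore prove both lower bounds for the decision problem with $\mu=\Theta(1)$.

\section{Placing Hard Instances in a Cell}\label{sec:body}

We first extract from 2-universality three properties of the columns of $A$. We then use them in two ways: to build a prescribed linear code inside $A$, and to build a DNF formula around a given decoding instance. Finally we describe a family that escapes the second construction.

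\subsection{Columns of a Universal Family}

\begin{lemma}\label{lem:columns}
Let $A\in\F^{p\times n}$ be drawn from a 2-universal XOR family, and fix $N$ of its column positions. The columns in these positions
\begin{enumerate}
\item are linearly independent with probability at least $1-2^{N-p}$;
\item span $\F^p$ with probability at least $1-2^{p-N}$;
\item form a $\sqrt{8p/N}$-biased list with probability at least $1-2^{-p}$.
\end{enumerate}
\end{lemma}

\subsection{Embedding a Code by Substitution}

Single out $\ell$ variables with independent columns and call them \emph{terminals}. Let $\tau:\F^\ell\to\F^p$ be the map defined by these columns. Leave another set of variables free, call the span of their columns $V$, and set all remaining variables to zero. The values that the terminals take on solutions of $Ax=0$ then form the code $\tau^{-1}(V)$. We want this to be a prescribed code $W$.

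We add the basis vectors of $W$ one at a time. For each basis vector $w$, we free some variables whose columns sum to $\tau(w)$ modulo $V$. A sum found by plain linear algebra would typically use half of the remaining codimension, and the process would end after about $\log p$ steps. The next lemma uses only a fraction $O(1/\log(1/\gamma))$ of it, and creates no relation other than the intended one.

\begin{lemma}\label{lem:step}
Let $E$ be a $2^{-\beta}$-biased list in $\F^p$, where $\beta\ge\max\{24,\log 2p\}$. Let $V\subseteq U$ be subspaces with $\codim V=d\ge\beta$ and $\codim U\ge d/2$, and let $w\in U$. There are $e_1,\dots,e_L\in E$ with $L\le 6d/\beta$ such that
\[
\bigl(V+\spn\{e_1,\dots,e_L\}\bigr)\cap U=V+\spn\{w\}.
\]
\end{lemma}

\begin{algorithm}[t]
\caption{$\mathsf{Embed}(E,\tau,W)$}\label{alg:embed}
\begin{algorithmic}[1]
\State $V\gets\{0\}$; \ $T\gets\tau(\F^\ell)$;
\For{each $w$ in a basis of $W$}
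\State obtain $e_1,\dots,e_L$ from Lemma~\ref{lem:step} for $V$, $U=V+T$ and $\tau(w)$;
\State $V\gets V+\spn\{e_1,\dots,e_L\}$;
\EndFor
\While{some $e\in E$ lies outside $V+T$}
\State $V\gets V+\spn\{e\}$;
\EndWhile
\State \Return a basis $S$ of $V$ consisting of members of $E$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:embed} iterates the lemma. We do not claim that it is efficient. It is run once for each hash function, and its output is wired into a circuit.

\begin{theorem}\label{thm:embed}
Let $E$ be a $2^{-\beta}$-biased list in $\F^p$, where $\beta\ge\max\{24,\log 2p\}$. Let $\tau:\F^\ell\to\F^p$ be linear and injective, and let $W\subseteq\F^\ell$ be a subspace of dimension
\[
j\le\frac{\beta}{12}\,\log\frac{p}{\max\{2\ell,\beta\}} .
\]
Then there is a set $S$ of $p-\ell+j$ linearly independent members of $E$ with $\tau^{-1}(\spn S)=W$.
\end{theorem}

\subsection{Embedding Lists by Preimage Sampling}

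The set $S$ depends on $A$. In a run of a counter, the formula is fixed before $A$ is drawn. For disjoint copies of a DNF formula we can respect this order.

Write $A=[A_1\mid\dots\mid A_k]$, with one block for each copy. If the blocks are a little wider than $p$, they are all likely to be surjective. A uniform preimage of a uniform vector under a surjective linear map is uniform, whatever the map. Algorithm~\ref{alg:dist} therefore produces a formula whose distribution does not depend on $A$, although $A$ is used to construct it. The copies must be identical, so the preimages of all $k$ lists go into one formula. Sorting the cubes hides which list each came from.

\begin{algorithm}[t]
\caption{$\mathsf{Distinguish}\bigl((v_{ij})_{i\le k,\,j\le q},\,y\bigr)$}\label{alg:dist}
\begin{algorithmic}[1]
\State $n\gets p+\lceil\log 100k\rceil$; draw $A=[A_1\mid\dots\mid A_k]\in\F^{p\times kn}$ from the family;
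\If{some $A_i$ is not surjective} reject; \EndIf
\State for all $i,j$, draw $x_{ij}$ uniformly from $\{x\in\F^n:A_ix=v_{ij}\}$;
\If{two of the $x_{ij}$ coincide} reject; \EndIf
\State $\phi\gets$ the DNF formula with one width-$n$ cube for each $x_{ij}$, in lexicographic order;
\State accept if and only if the oracle reports that $\phi^k\land(Ax=y)$ is satisfiable
\end{algorithmic}
\end{algorithm}

\subsection{Staircase Hash Functions}

The last construction needs every block to influence every constraint. The \emph{staircase family} withholds this. For $k$ blocks and $p$ constraints, put $s=\lceil\log 32k\rceil$ and
\[
p_i=\max\{0,\lfloor ip/k\rfloor-s\}\quad(0\le i<k),\qquad p_k=p .
\]
Rows $p_{i-1}+1,\dots,p_i$ of $A$ have independent uniform entries on the first $i$ blocks and zeros elsewhere. A solution in a cell can now be built one block at a time, as in sequential decoding of tree codes~\cite{WR61}. The family is not 2-universal. It is nevertheless accurate on $\phi^k$, because every block has the same number of solutions and the constraints arrive at a matching rate.

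\section{Analysis}\label{sec:ana}

If $R_\phi$ is empty or an affine subspace, Gaussian elimination decides whether a $\phi$-box meets a cell. Our first result covers every other $\phi$.

\begin{theorem}\label{thm:box}
Fix a formula $\phi$ on $a$ variables such that $R_\phi$ is nonempty and not affine. Let $n$ be a sufficiently large multiple of $a$, and put
\[
p=\lfloor n^{1/4}\rfloor,\qquad \nu=\Bigl\lfloor\frac{\log^2n}{360(a+1)}\Bigr\rfloor .
\]
Draw $A\in\F^{p\times n}$ from any 2-universal XOR family. With probability at least $1-2^{-p/2}$, the following holds for every $y$. Any circuit that decides the satisfiability of $\psi\land(Ax=y)$ for all $\phi$-boxes $\psi$ with $2^p\le|R_\psi|<2^{p+1}$ has size at least $\col(\nu)-\poly(\nu)$. Under non-uniform ETH, this is $n^{\Omega(\log n)}$.
\end{theorem}

The circuit may depend on $A$ and $y$ in any way. Neither preprocessing the hash function nor discarding a few members of the family avoids the bound. The choice $\phi=x\lor x'$ gives the statements about weighted cubes and boxes. Note that the hard boxes depend on $A$, so the theorem concerns oracles with a worst-case guarantee, such as the one known for DNF.

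The embedding uses only small bias, so it also applies to explicit codes. \emph{Soft-decision decoding} asks, given integer weights $\omega_1,\dots,\omega_n\in[-n,n]$, for the minimum of $\sum_{i:x_i=1}\omega_i$ over all codewords $x$.

\begin{corollary}\label{cor:bch}
Assume non-uniform ETH. If the columns of $A\in\F^{p\times n}$ are $\frac1{4p}$-biased and $p$ is sufficiently large, then soft-decision decoding of $\ker A$ needs circuits of size $p^{\Omega(\log p)}$. In particular, the narrow-sense primitive binary BCH codes of length $n$ and designed distance $2\lfloor n^{1/5}\rfloor+1$ need size $n^{\Omega(\log n)}$.
\end{corollary}

For disjoint copies, the lower bound holds even for oracles that may fail on some cells.

\begin{theorem}\label{thm:copies}
Fix a samplable 2-universal XOR family. Let $q\ge k\ge2$, $m=kq$, $p=\lceil k\log m\rceil+2$ and $n=p+\lceil\log100k\rceil$. Suppose that an oracle runs in time $t$ and, for every DNF formula $\phi$ with $m$ distinct cubes of width $n$ on $n$ variables, decides whether a random cell with $p$ constraints contains a solution of $\phi^k$, with error probability at most $0.01$. Then Algorithm~\ref{alg:dist} has advantage at least $0.3$ for $\RSD(k,q,p)$ and runs in time $t+q\cdot\poly(k,\log q)$.
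\end{theorem}

Here $\mu\in(1/8,1/4]$, so this is a query at the point where cells become empty. An exact oracle with expected time $t/100$ satisfies the hypothesis after truncation. Consequently, if $\RSD(k,k,p)$ with this $p$ admits no polynomial-time algorithm of advantage $0.3$, then no samplable 2-universal XOR family has an expected polynomial-time oracle for $\phi^k$. If $\RSD(k,q,p)$ needs time $q^{\Omega(k)}$ for large constant $k$, then the oracle needs time $m^{\Omega(k)}$. Expanding $\phi^k$ into $m^k$ cubes matches this up to the constant in the exponent.

The copies alone do not cause this hardness.

\begin{theorem}\label{thm:stair}
Let $\phi$ be a DNF formula, let $\mu=|R_\phi|^k/2^p$, and let $Z$ be the number of solutions of $\phi^k$ in a random cell of the staircase family.
\begin{enumerate}
\item $\E[Z]=\mu$, and if $\mu\ge1$ then $\mathsf{Var}[Z]\le\mu+\mu^2/32$.
\item These solutions can be listed in expected time $\poly(|\phi|,k,p)\cdot\max\{1,\mu\}$.
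\item Stockmeyer's method with this family and $k=\lceil6/\varepsilon\rceil$ gives an FPRAS for DNF-counting.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}

The choice of a 2-universal XOR family can lower the cost of a cell oracle. Under the stated assumptions, it cannot supply a worst-case polynomial oracle for a single weighted cube, or an average-case polynomial oracle for copies of a DNF formula. For the copies, giving up 2-universality restores an FPRAS.

Three questions remain open. We do not know whether the dimension in Theorem~\ref{thm:embed} can be raised to a power of $p$, which would base a superpolynomial bound in Theorem~\ref{thm:box} on $\mathsf{NP}\not\subseteq\mathsf{P}/\mathrm{poly}$. We have not excluded an oracle for boxes that is fast on average when the box is fixed before the hash function. Finally, our arguments say nothing about nonlinear families, or about symbolic hashing over a space that depends on the formula.

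\begin{thebibliography}{99}\small
\bibitem{AFS05} D.~Augot, M.~Finiasz and N.~Sendrier. A family of fast syndrome based cryptographic hash functions. In \emph{Mycrypt}, 2005.
\bibitem{BMT78} E.~Berlekamp, R.~McEliece and H.~van Tilborg. On the inherent intractability of certain coding problems. \emph{IEEE Trans. Inf. Theory} 24, 1978.
\bibitem{BN90} J.~Bruck and M.~Naor. The hardness of decoding linear codes with preprocessing. \emph{IEEE Trans. Inf. Theory} 36, 1990.
\bibitem{CFMV15} S.~Chakraborty, D.~Fried, K.~S.~Meel and M.~Y.~Vardi. From weighted to unweighted model counting. In \emph{IJCAI}, 2015.
\bibitem{CMV13} S.~Chakraborty, K.~S.~Meel and M.~Y.~Vardi. A scalable approximate model counter. In \emph{CP}, 2013.
\bibitem{CMV16} S.~Chakraborty, K.~S.~Meel and M.~Y.~Vardi. Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. In \emph{IJCAI}, 2016.
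\bibitem{Chu89} F.~R.~K.~Chung. Diameters and eigenvalues. \emph{J. Amer. Math. Soc.} 2, 1989.
\bibitem{DKK21} I.~Dinur, N.~Keller and O.~Klein. Fine-grained cryptanalysis: Tight conditional bounds for dense $k$-SUM and $k$-XOR. In \emph{FOCS}, 2021.
\bibitem{DMV17} J.~M.~Dudek, K.~S.~Meel and M.~Y.~Vardi. The hard problems are almost everywhere for random CNF-XOR formulas. In \emph{IJCAI}, 2017.
\bibitem{EFS21} D.~Elimelech, M.~Firer and M.~Schwartz. The generalized covering radii of linear codes. \emph{IEEE Trans. Inf. Theory} 67, 2021.
\bibitem{EGSS13a} S.~Ermon, C.~P.~Gomes, A.~Sabharwal and B.~Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In \emph{ICML}, 2013. arXiv:1302.6677.
\bibitem{EGSS13b} S.~Ermon, C.~P.~Gomes, A.~Sabharwal and B.~Selman. Optimization with parity constraints: From binary codes to discrete integration. In \emph{UAI}, 2013.
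\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{KLM89} R.~M.~Karp, M.~Luby and N.~Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms} 10, 1989.
\bibitem{MS77} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{MA20} K.~S.~Meel and S.~Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In \emph{LICS}, 2020. arXiv:2004.14692.
\bibitem{MSV17} K.~S.~Meel, A.~A.~Shrotri and M.~Y.~Vardi. On hashing-based approaches to approximate DNF-counting. In \emph{FSTTCS}, 2017. arXiv:1710.05247.
\bibitem{MVC21} K.~S.~Meel, N.~V.~Vinodchandran and S.~Chakraborty. Estimating size of the union of sets in streaming model. arXiv:2607.26997. Preliminary version in \emph{PODS}, 2021.
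\bibitem{NN93} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{NZ15} P.~Nelson and S.~H.~M.~van Zwam. On the existence of asymptotically good linear codes in minor-closed classes. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem{PVBM21} A.~Pavan, N.~V.~Vinodchandran, A.~Bhattacharyya and K.~S.~Meel. Model counting meets $F_0$ estimation. In \emph{PODS}, 2021. arXiv:2105.00639.
\bibitem{Sch78} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{Sto83} L.~Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.
\bibitem{WR61} J.~M.~Wozencraft and B.~Reiffen. \emph{Sequential Decoding}. MIT Press, 1961.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
Let $B$ be the $p\times N$ submatrix in question. By 2-universality, the expected number of nonzero vectors in $\ker B$ is at most $2^{N-p}$. This proves part~1.

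If $B$ has rank $p-D$, then $|\ker B|=2^{N-p+D}$. Hence $2^{N-p}\,\E[2^D]\le1+2^{N-p}$, and so $\Pr[D>0]\le\E[2^D-1]\le2^{p-N}$. This proves part~2.

For part~3, let $z$ be the sum of $2p$ independent uniformly chosen unit vectors of $\F^N$. For each fixed $B$,
\[
\sum_{\lambda\in\F^p}\bias(\lambda)^{2p}=2^p\Pr_z[Bz=0].
\]
The event $z=0$ requires that the $2p$ choices can be matched into equal pairs. There are at most $(2p)^p$ matchings, so $\Pr[z=0]\le(2p/N)^p$. Averaging over $B$ and removing the term $\lambda=0$ gives
\[
\E\Bigl[\sum_{\lambda\ne0}\bias(\lambda)^{2p}\Bigr]\le2^p\bigl((2p/N)^p+2^{-p}\bigr)-1=(4p/N)^p .
\]
By Markov's inequality, the sum is at most $(8p/N)^p$ with probability at least $1-2^{-p}$. Its terms are nonnegative, so each then obeys the same bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\gamma=2^{-\beta}$, $s=\lceil(d+1)/\beta\rceil$ and $L=2s$. Then $\gamma^s\le2^{-d-1}$. Since $d\ge\beta\ge24$, we have $L\le6d/\beta\le d/4$. Since $\gamma\le1/(2p)$ and $d\le p$, we also have $\gamma L\le1/8$.

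Draw $e_1,\dots,e_L$ independently and uniformly from $E$, and write $e_I=\sum_{i\in I}e_i$ for $I\subseteq[L]$. Let $G$ be the event $e_{[L]}\in w+V$. By~\eqref{eq:mix}, $\Pr[G]\ge2^{-d-1}$.

Fix $I$ with $1\le|I|\le s$. At least $s$ indices lie outside $I$. So, conditioned on any values of $(e_i)_{i\in I}$, the event $G$ has probability at most $3\cdot2^{-d-1}$ by~\eqref{eq:mix}. Applying~\eqref{eq:mix} to $U$ as well,
\[
\Pr[e_I\in U\mid G]\le3\Pr[e_I\in U]\le3\bigl(2^{-d/2}+\gamma^{|I|}\bigr).
\]
The sum of these bounds over all such $I$ is at most
\[
3\bigl(2^{L-d/2}+(1+\gamma)^L-1\bigr)\le3\bigl(2^{-6}+e^{1/8}-1\bigr)<1 .
\]
We may therefore fix an outcome in $G$ with $e_I\notin U$ whenever $1\le|I|\le s$.

Since $e_{[L]}\in w+V\subseteq U$, we have $e_I\in U$ if and only if $e_{[L]\setminus I}\in U$. Hence $e_I\in U$ only for $I=\emptyset$ and $I=[L]$. Every element of $V+\spn\{e_1,\dots,e_L\}$ has the form $v+e_I$ with $v\in V$, and it lies in $U$ exactly when $e_I$ does. The intersection with $U$ is thus $V\cup(w+V)$.
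\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Follow Algorithm~\ref{alg:embed} with the basis $w_1,\dots,w_j$. Let $V_i$ be the space after $i$ rounds of the first loop. We show by induction that
\[
V_i\cap T=\tau(\spn\{w_1,\dots,w_i\})\qquad\text{and}\qquad d_i:=\codim V_i\ge p\,2^{-12i/\beta}.
\]
Both hold for $i=0$. Suppose they hold for some $i<j$. The bound on $j$ gives $d_i\ge\max\{2\ell,\beta\}$. So $U=V_i+T$ has codimension at least $d_i-\ell\ge d_i/2$, and Lemma~\ref{lem:step} applies. As $T\subseteq U$ and $\tau(w_{i+1})\in T$,
\[
V_{i+1}\cap T=\bigl(V_i+\spn\{\tau(w_{i+1})\}\bigr)\cap T=(V_i\cap T)+\spn\{\tau(w_{i+1})\}.
\]
Moreover $d_{i+1}\ge d_i(1-6/\beta)\ge d_i2^{-12/\beta}$, because $1-x\ge2^{-2x}$ for $0\le x\le1/2$. This completes the induction.

Adding to $V$ a vector outside $V+T$ leaves $V\cap T$ unchanged. Since $E$ spans $\F^p$, the second loop ends with $V+T=\F^p$ and $V\cap T=\tau(W)$. Hence $\dim V=p-\ell+j$ and $\tau^{-1}(V)=W$. Finally, $V$ is spanned by members of $E$, so some of them form a basis $S$.
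\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
\emph{The gadget.} A nonempty subset of $\F^a$ that is closed under sums of three elements is affine. So there are $r_1,r_2,r_3\in R_\phi$ with $r_0=r_1+r_2+r_3\notin R_\phi$. Define the linear map $\rho:\F^2\to\F^a$ by $\rho(c)=c_1(r_0+r_1)+c_2(r_0+r_2)$. The values of $r_0+\rho(c)$ at $c=00,10,01,11$ are $r_0,r_1,r_2,r_3$. Thus $\rho$ is injective, and
\begin{equation}\label{eq:gadget}
r_0+\rho(c)\in R_\phi\iff c\ne0 .
\end{equation}

\emph{The code.} Put $j=2(a+1)\nu$. Reserve one group of variables for each vertex $u\in[\nu]$ and one for each pair $\{u,v\}$ of distinct vertices. Reserve $2a\nu+j$ further groups. Call the last variables of $2a\nu$ of these \emph{spare}, and the last variables of the other $j$ \emph{idle}. The terminals are all variables of the vertex and pair groups, together with the spare and idle variables. Their number is $\ell=O(\nu^2)=O(\log^4n)$.

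Let $W\subseteq\F^\ell$ consist of the following vectors, for all $c^1,\dots,c^\nu\in\F^2$:
\begin{itemize}
\item the group of a vertex $u$ holds $\rho(c^u)$;
\item the group of a pair $\{u,v\}$ holds $\rho(c^u+c^v)$;
\item the spare variables are arbitrary, and the idle variables are zero.
\end{itemize}
This is a subspace of dimension $2\nu+2a\nu=j$.

\emph{The embedding.} Let $J$ be the set of last variables of the unreserved groups. For large $n$ we have $|J|\ge n/(2a)$, and so $\sqrt{8p/|J|}\le n^{-1/3}$. By Lemma~\ref{lem:columns}, except with probability $2^{\ell-p}+2^{-p}\le2^{-p/2}$, the terminal columns are independent and the columns indexed by $J$ are $n^{-1/3}$-biased. Fix such an $A$, and take $\beta=\frac13\log n$. For large $n$ we have $\beta\ge\max\{24,\log2p\}$ and
\[
\frac\beta{12}\log\frac p{\max\{2\ell,\beta\}}\ge\frac{\log n}{36}\cdot\frac{\log n}5\ge j .
\]
Theorem~\ref{thm:embed} gives a set $S\subseteq J$ of $p-\ell+j$ variables with the following property: the vectors of $\ker A$ supported on $S$ and the terminals take, on the terminals, exactly the values in $W$.

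Let $o\in\F^\ell$ be $r_0$ on each vertex and pair group, and zero elsewhere. Fix any $y$. The columns indexed by $J$ span $\F^p$, so some solution $x^*$ of $Ax=y$ equals $o$ on the terminals. The solutions that agree with $x^*$ outside $S$ and the terminals then take, on the terminals, exactly the values in $o+W$. So far nothing depends on a graph.

\emph{The reduction.} Let $\Gamma$ be a graph on $[\nu]$ with at most $\nu$ edges, and let $g\le2\nu$ be its total number of vertices and edges. Put $\alpha=|R_\phi|/2^a$. Then $2^{-2a\nu}\le\alpha^g\le1$, so $f=\lfloor\log(2^j\alpha^g)\rfloor$ lies between $0$ and $j$. The formula $\psi_\Gamma$
\begin{itemize}
\item fixes every variable outside $S$ and the terminals to its value in $x^*$;
\item imposes $\phi$ on the groups of all vertices and of all edges of $\Gamma$;
\item fixes the first $f$ idle variables to zero.
\end{itemize}
It is a $\phi$-box, and
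\[
|R_{\psi_\Gamma}|=2^{|S|+\ell-f}\alpha^g=2^p\cdot2^{j-f}\alpha^g\in[2^p,2^{p+1}).
\]
The idle variables vanish on all of $o+W$. By~\eqref{eq:gadget}, $\psi_\Gamma\land(Ax=y)$ is therefore satisfiable exactly when there are nonzero $c^1,\dots,c^\nu\in\F^2$ with $c^u\ne c^v$ on every edge. This says that $\Gamma$ is 3-colourable.

Only the reserved groups of $\psi_\Gamma$ depend on $\Gamma$, and $f$ depends only on the number of edges. A circuit for the cell problem thus becomes a circuit for 3-colourability after fixing some inputs and adding $\poly(\nu)$ gates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bch}]
Two independent uniformly chosen columns are equal with probability at least $1/n$. By~\eqref{eq:mix} this probability is at most $2^{-p}+1/(16p^2)$, so $n\ge8p^2$ for large $p$.

Put $\nu=\lfloor(\log^2p)/24\rfloor$ and $\ell=\binom\nu2$. As $A$ has rank $p$, we can choose $\ell$ independent columns as terminals and index them by the pairs of vertices. The other columns have bias at most $(n/(4p)+\ell)/(n-\ell)\le1/(2p)$. For large $p$, Theorem~\ref{thm:embed} applies with $\beta=\log2p$ to the cut space $W$ of the complete graph, which has dimension $\nu-1$. Let $S$ be the resulting set of positions.

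Given a graph, assign weight $-1$ to the terminals that are edges, weight $0$ to the other terminals and to $S$, and weight $\ell+1$ to every remaining position. A codeword that uses a remaining position has positive cost, so it is worse than the zero codeword. The other codewords restrict to exactly the cuts. The minimum cost is therefore minus the size of a maximum cut, and computing it needs size $2^{\Omega(\nu)}$.

For the BCH code, let $n=2^u-1$ and $t=\lfloor n^{1/5}\rfloor$. Since $2t-1<2^{\lceil u/2\rceil}+1$, the dual code has dimension $p=ut$. By the Carlitz--Uchiyama bound, its nonzero words have weight within $(t-1)2^{u/2}$ of $2^{u-1}$~\cite[Chapter~9]{MS77}. The columns of a full-rank parity-check matrix are thus $O(n^{-3/10})$-biased, which is below $1/(4p)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
Apart from calling the oracle, the algorithm draws one matrix, solves $kq$ linear systems of size $\poly(k,\log q)$ and sorts the results. This gives the time bound.

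Let $G$ be the event that all $A_i$ are surjective. By Lemma~\ref{lem:columns}, $\Pr[G]\ge1-k2^{p-n}\ge0.99$. Given any hash function in $G$, the $x_{ij}$ are independent and uniform in $\F^n$. They are distinct with a probability $\theta\ge1-m^2/2^n\ge0.99$ that does not depend on the hash function. When they are distinct, $R_\phi$ is a uniform $m$-element subset of $\F^n$.

We compare both cases with a \emph{reference experiment}, in which $R_\phi$ is a uniform $m$-element subset and the cell is random and independent of it. All probabilities below refer to this experiment. Let $F$ be the event that the oracle errs, so that $\Pr[F]\le0.01$.

In the null case, the algorithm accepts with probability
\[
\theta\Pr[G\text{ and the oracle reports a solution}]\le m^k/2^p+\Pr[F]\le0.26 .
\]

Now consider the planted case. Given the hash function and the set $R_\phi$, the arrangement of its elements as an array $(x_{ij})$ is uniform, and the planted indices are independent of that array. Therefore $y=Ax$, where $x$ is uniform in the set $X$ of $k$-tuples of distinct elements of $R_\phi$. Put
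\[
Z=|\{x\in X:Ax=y\}|,\qquad\mu'=|X|/2^p .
\]
Given the hash function and $R_\phi$, the planted target has density $Z/\mu'$ with respect to a uniform target.

Since $m\ge k^2$, we have $|X|\ge m^k\bigl(1-\binom k2/m\bigr)\ge m^k/2$, and so $\mu'>1/16$. Also $\E[Z\mid A,R_\phi]=\mu'$, and 2-universality gives $\E[Z^2]\le\mu'+\mu'^2$. Whenever $Z>0$ and $F$ does not occur, the oracle reports a solution. By the Cauchy--Schwarz inequality, the algorithm accepts with probability at least
\[
\theta\,\frac{\E[Z1_G]-\E[Z1_F]}{\mu'}
\ge\theta\Bigl(\Pr[G]-\sqrt{\Pr[F](1+1/\mu')}\Bigr)
\ge0.99\bigl(0.99-\sqrt{0.17}\bigr)>0.56 .
\]
The advantage is at least $0.3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Write $r=|R_\phi|$. Satisfiability of a DNF formula is easy to test, so assume $r\ge1$.

\emph{Part 1.} The mean is $\mu$ because $y$ is uniform. Two solutions of $\phi^k$ that first differ in block $i+1$ agree on the first $p_i$ rows, and on each later row independently with probability $1/2$. Both lie in the cell with probability $2^{p_i-2p}$. The ordered pairs with $p_i=0$ contribute at most $\mu^2$ to $\E[Z(Z-1)]$ in total. For each $i<k$ with $p_i>0$ there are at most $r^{2k-i}$ pairs, and they contribute at most
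\[
\mu^2\,2^{p_i}r^{-i}\le\mu^2\,2^{-s}\,\mu^{-i/k}\le\mu^2/(32k)
\]
when $\mu\ge1$. Summing over $i$ gives the variance bound.

\emph{Part 2.} The first $p_i$ constraints involve only the first $i$ blocks. Let $P_i$ be the set of solutions of $\phi^i$ that satisfy them. Then
\[
\E|P_i|=r^i2^{-p_i}\le2^{s+1}\mu^{i/k}\le128k\max\{1,\mu\}.
\]
To obtain $P_{i+1}$, substitute each member of $P_i$ and each cube of $\phi$ into the new constraints, list the solutions by Gaussian elimination, and remove duplicates. Each member of $P_{i+1}$ is produced at most once per cube. The step therefore costs $\poly(|\phi|,k,p)\,(1+|P_i|+|P_{i+1}|)$, and $P_k$ is the required list.

\emph{Part 3.} Let $\phi$ have $n$ variables and let $\varepsilon\le1$. For $p=nk+5,nk+4,\dots,0$, test a fresh random cell. Stop at the first one that contains a solution, and output $2^{p/k}$.

By Markov's inequality and a geometric sum, the probability of stopping at some $p$ with $\mu\le1/32$ is at most $1/16$. Let $p^*$ be the largest $p\ge0$ with $\mu\ge32$, or $0$ if there is none. In both cases $\mu<64$ at $p^*$. The cell at $p^*$ contains no solution with probability at most $1/16$: this is trivial if $p^*=0$, and otherwise follows from part~1 and Chebyshev's inequality.

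So with probability at least $7/8$ we stop at some $p\ge p^*$ with $1/32<\mu<64$. The output $r\mu^{-1/k}$ is then within a factor $64^{1/k}\le2^\varepsilon\le1+\varepsilon$ of $r$. By part~2, the expected time spent on the values $p\ge p^*$ is bounded by a polynomial in $|\phi|$ and $1/\varepsilon$. Stop the run after eight times that bound. It still succeeds with probability at least $3/4$, and the median of $O(\log(2/\delta))$ independent runs succeeds with probability at least $1-\delta$.
\end{proof}

\end{document}
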